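# Space-time interface-fitted edge elements for three-dimensional eddy currents in moving conductors and their energy-regularized control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a space-time finite element method for the three-dimensional eddy current equation with rigid conductors moving through an insulator. The method has one unknown per edge of a quasi-uniform, interface-fitted simplicial mesh of the four-dimensional cylinder. The mesh need not have time slabs or follow the motion. The magnetic induction converges for every source of finite energy, and it converges with order $h^s$, $0<s\le1$, if the fields and data are piecewise $H^s$. The same statements hold for the optimal control problem with energy regularization. For the state equation with $C^2$ bodies and smooth compatible sources we verify the regularity assumption, and obtain the optimal order $h$ for the induction and the order $h^{1/2}$ for the eddy currents.

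## 1. Introduction

Consider a convex polyhedron $\Omega\subset\mathbb R^3$ and the cylinder $Q:=\Omega\times(0,T)$. The polyhedron contains bodies $\Omega_1(t),\dots,\Omega_r(t)$. Each is a Lipschitz domain performing a smooth rigid motion. For $t\in[0,T]$ their closures are pairwise disjoint and lie in $\Omega$. The remaining open set $\Omega_0(t)$ is filled with air.

We write $Q_i$ for the space-time region swept by $\Omega_i(t)$, and $\Gamma^*$ for the union of the lateral boundaries of $Q_1,\dots,Q_r$. On $Q_i$ the reluctivity and the conductivity are constants $\nu=\nu_i>0$ and $\sigma=\sigma_i\ge0$, with $\sigma_0=0$. The sets where $\sigma>0$ are denoted by $Q_c$ and $\Omega_c(t)$.

Fix a smooth field $\mathbf v$ that vanishes near $\partial\Omega$ and equals the rigid velocity near each body, and put
$$L\mathbf w:=\partial_t\mathbf w+(\mathbf v\cdot\nabla)\mathbf w+\sum_{j=1}^3w_j\nabla v_j .$$
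The magnetic vector potential $\mathbf u$ solves
$$
\begin{cases}
\sigma L\mathbf u+\operatorname{curl}(\nu\operatorname{curl}\mathbf u)=\operatorname{curl}\mathbf f&\text{in }Q,\\
(\nu\operatorname{curl}\mathbf u-\mathbf f)\times\mathbf n=0&\text{on }\partial\Omega\times(0,T),\\
\mathbf u(\cdot,0)=0&\text{in }\Omega_c(0).
\end{cases}\tag{1.1}
$$
The induction is $\operatorname{curl}\mathbf u$, the eddy current density is $-\sigma L\mathbf u$, and the source current is $\operatorname{curl}\mathbf f$.

The norm of $L^2(U)$ is written $\|\cdot\|_U$, without subscript if $U=Q$. The space $H^s_{\rm pw}$ consists of the functions that belong to $H^s(Q_i)$ for every $i$. We set $W:=L^2(0,T;H(\operatorname{curl};\Omega))$. For a desired induction $\mathbf b_d\in L^2(Q)^3$ and $\eta>0$, we study the problem
$$
\min_{\mathbf f\in L^2(Q)^3}\ \frac12\|\operatorname{curl}\mathbf u-\mathbf b_d\|^2+\frac\eta2\|\nu^{-1/2}\mathbf f\|^2\qquad\text{subject to (1.1).}\tag{1.2}
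$$
This is energy regularization: the least value of $\|\nu^{-1/2}\mathbf f\|$ among all $\mathbf f$ representing a given source is the norm of that source dual to $\|\nu^{1/2}\operatorname{curl}\,\cdot\,\|$.

### 1.1. Relevant literature

Steinbach [19] analyzed Galerkin methods for the heat equation on unstructured space-time meshes, and Langer et al. [11] applied them to energy-regularized control. Nguyen et al. [16] treated moving interfaces by fitted meshes. Our starting point is the work of Nguyen, Hoang, Le, and Ta [15] on the corresponding control problem. They name eddy currents and induction heating as applications, and prove estimates for a scalar equation in one or two space dimensions. The space-time analysis of rotating machines by Gangl, Gobrial, and Steinbach [7] also concerns the planar scalar reduction of (1.1). In three dimensions, moving conductors have been treated by time stepping; see, e.g., [12].

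The scalar theory does not carry over to (1.1). A piecewise polynomial field with $L\mathbf w\in L^2$ is continuous across every facet that is not tangent to $(\mathbf v,1)$. On a generic mesh, conformity therefore forbids the normal jumps on which edge elements rely.

Four-dimensional edge elements [2, 8] admit these jumps, and discrete space-time forms have been used for Maxwell's equations [20]. However, their lowest-order approximation error in $L^2$ is only $O(h)$. In the usual analysis a transport term costs one power of $h$, or half a power with upwinding as in Heumann and Hiptmair [9]. For fields in $H^s$ this leaves at best the order $s-\frac12$. We know of no optimal-order result for (1.1) on unstructured four-dimensional meshes, even for bodies at rest.

### 1.2. Contributions and outline

We remove this loss for lowest-order edge elements. On the quasi-uniform fitted meshes specified in Section 4 we prove the following.

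1. The discrete state equation and the discrete optimality system are uniquely solvable. The induction and the optimal control converge in $L^2(Q)$ for all data in $L^2(Q)^3$.
2. Under piecewise $H^s$ regularity, $0<s\le1$, their errors are $O(h^s)$ (Theorems 4.6 and 4.7).
3. For (1.1) with smooth sources vanishing near the initial and lateral boundary, one may take $s=1$ if the bodies are $C^2$. One may take some $s>\frac12$ if they are polyhedra and $\nu$ is constant (Theorem 5.1).

The discrete induction is piecewise constant, so the order one cannot be improved in general. For the eddy currents we obtain the order $s-\frac12$, which we do not claim to be sharp.

Two observations drive the proof. First, for rigid motions the transport term can be made skew-symmetric using only the space-time potential and its exterior derivative. No upwinding is then needed. Second, the error of a suitable edge interpolant is a gradient plus a remainder that is smaller by a factor $h$. In the critical term the gradient only detects the failure of discrete charge conservation, which a weak penalty on the electric field controls.

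Penalties on derivative jumps are classical [3]. The splitting of the interpolation error comes from a posteriori analysis, where it is due to Schöberl [17]; see [5] for differential forms. We also use localization arguments from [6, 21].

Section 2 treats the continuous problems, and Section 3 derives the space-time formulation. Section 4 contains the method and its analysis. Section 5 verifies the hypotheses in two examples. The paper contains no numerical experiments.

## 2. Preliminaries

A solution of (1.1) is a field $\mathbf u\in W$ such that
$$
\int_Q-\sigma\mathbf u\cdot L\mathbf w+\nu\operatorname{curl}\mathbf u\cdot\operatorname{curl}\mathbf w=\int_Q\mathbf f\cdot\operatorname{curl}\mathbf w\tag{2.1}
$$
for all $\mathbf w\in W$ with $L\mathbf w\in W$ and $\mathbf w(T)=0$. We call a field $\mathbf w$ *solenoidal* at time $t$ if $\int_{\Omega_c(t)}\sigma\mathbf w\cdot\nabla q=0$ for all $q\in H^1(\Omega_c(t))$.

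We use the following result of [4]: on a bounded convex domain, every closed $L^2$ form of positive degree is the exterior derivative of an $H^1$ form that depends on it linearly and boundedly. In particular, on $Z:=\{b\in L^2(\Omega)^3:\operatorname{div}b=0\}$ the curl has a bounded right inverse $R:Z\to H^1(\Omega)^3$.

For $b\in Z$, let $\chi\in H^1(\Omega_c(0))$ be the function with zero mean on each conductor for which $Rb+\nabla\chi$ is solenoidal at time $0$. Extend $\chi$ to $\Omega$ by Stein's operator and set
$$Gb:=Rb+\nabla\chi .\tag{2.2}$$
Then $G:Z\to H(\operatorname{curl};\Omega)$ is bounded and $\operatorname{curl}Gb=b$.

Let $\Phi_t$ be the flow of $\mathbf v$, and put $\widehat{\mathbf w}(t):=D\Phi_t^{\top}\,\mathbf w(t)\circ\Phi_t$. This transformation is an isomorphism of $W$ that turns $L$ into $\partial_t$.

**Lemma 2.1.** *For every $\mathbf f\in L^2(Q)^3$, Problem (2.1) has a solution. Every solution is solenoidal for almost all $t$. The fields $\mathbf u|_{Q_c}$ and $S\mathbf f:=\operatorname{curl}\mathbf u$ are unique, and $S$ is bounded on $L^2(Q)^3$. If $\mathbf f\in H^k(Q)^3$ vanishes near $t=0$, there is a solution with $\widehat{\mathbf u}=Gb$ and $b\in H^k(0,T;Z)$.*

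*Proof.* On the bodies, $D\Phi_t$ is a rotation. The transformed problem thus has the time-independent conductivity $\sigma(\cdot,0)$. Its reluctivity $\widehat\nu=\nu(\cdot,0)D\Phi_t^\top D\Phi_t/\det D\Phi_t$ is uniformly positive and smooth in $t$.

Testing with gradients shows that $\widehat{\mathbf u}$ is solenoidal. Every $\mathbf w\in H(\operatorname{curl};\Omega)$ differs from $G\operatorname{curl}\mathbf w$ by a gradient. Hence $\widehat{\mathbf u}=Gb$ on the conductors, where $b:=\operatorname{curl}\widehat{\mathbf u}$, and (2.1) reduces to
$$(Mb)'+A(t)b=P\widehat{\mathbf f}\quad\text{in }Z,\qquad(Mb)(0)=0 .$$
Here $P$ is the orthogonal projection onto $Z$, $A(t)=P\widehat\nu(t)$, and $(Mb,c)=\int_\Omega\sigma(\cdot,0)\, Gb\cdot Gc$.

Extend a solution by zero to $t<0$ and mollify it using past times only. Since $M$ is symmetric and nonnegative, passing to the limit gives $\int_0^\tau((Mb)',b)\ge0$. Therefore
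$$\|b\|_{L^2(0,\tau;Z)}\le C\|\widehat{\mathbf f}\|_{\Omega\times(0,\tau)}\qquad(0<\tau\le T),$$
which proves uniqueness and boundedness. The ordinary differential equation with $M+\varepsilon I$ in place of $M$ obeys the same bound, and a weak limit gives existence. The last assertion follows by applying the bound $k$ times to backward difference quotients. ∎

The adjoint problem with datum $\mathbf y\in L^2(Q)^3$ is
$$-\sigma L\mathbf q+\operatorname{curl}(\nu\operatorname{curl}\mathbf q)=\operatorname{curl}\mathbf y,\qquad\mathbf q(T)=0\ \text{ in }\Omega_c(T),\tag{2.3}$$
with the natural boundary condition. Lemma 2.1 applies to it after reversing time. Integration by parts for smooth compactly supported data, followed by a density argument, gives $S^*\mathbf y=\operatorname{curl}\mathbf q$.

The functional in (1.2) is continuous and strongly convex. Its unique minimizer $\mathbf f^*$ is characterized by
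$$\eta\nu^{-1}\mathbf f^*+S^*(S\mathbf f^*-\mathbf b_d)=0 .\tag{2.4}$$

## 3. Reduced optimality system

We identify $w=(\mathbf w,w_4)$ with the one-form $\mathbf w\cdot dx+w_4\,dt$. The components of its exterior derivative $dw$ are $\operatorname{curl}\mathbf w$ and $\partial_t\mathbf w-\nabla w_4$. For scalar $\chi$, the form $d\chi$ is the space-time gradient $D\chi$. Let
$$X:=\{w\in L^2(Q)^4:dw\in L^2\},$$
with the graph norm, and define
$$\mathbf b(w):=\operatorname{curl}\mathbf w,\qquad\mathbf e(w):=\partial_t\mathbf w-\nabla w_4-\mathbf v\times\operatorname{curl}\mathbf w,\qquad g(w):=w_4+\mathbf v\cdot\mathbf w .$$
Pointwise, $|w|$ is equivalent to $|\mathbf w|+|g(w)|$, and $|dw|$ to $|\mathbf b(w)|+|\mathbf e(w)|$. In the sense of distributions,
$$\mathbf e(w)=L\mathbf w-\nabla g(w).\tag{3.1}$$
Since $Q$ is convex, the result of [4] quoted above gives, for every $w\in X$,
$$w=d\chi+z,\qquad\|\chi\|_{H^1(Q)}+\|z\|_{H^1(Q)}\le C\|w\|_X .\tag{3.2}$$

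The spatial part of $w\in X$ lies in $H^1(0,T;H^{-1}(\Omega)^3)$, so $\mathbf w(0)$ and $\mathbf w(T)$ exist as distributions. Let $X_*$ consist of those $w\in X$ for which both are square integrable on the conductors. We measure regularity by
$$\|w\|_s:=\|w\|_{H^s_{\rm pw}}+\|dw\|_{H^s_{\rm pw}}+\sum_{t\in\{0,T\}}\|\mathbf w(t)\|_{H^s(\Omega_c(t))},\qquad0\le s\le1 .$$

We call $u\in X$ a *potential of the state* if $\mathbf u$ solves (2.1) and $g(u)=0$ in $Q_c$. Potentials of the adjoint are defined in the same way. By (3.1), a potential satisfies $L\mathbf u=\mathbf e(u)\in L^2(Q_c)^3$. Hence $\widehat{\mathbf u}\in H^1(0,T;L^2(\Omega_c(0))^3)$ and $u\in X_*$. If the last statement of Lemma 2.1 applies with $k=1$, then $u=(\mathbf u,-\mathbf v\cdot\mathbf u)$ is a potential.

Put $\theta(t):=2-t/T$ and $\langle\mathbf u,\mathbf w\rangle_t:=\theta(t)\int_{\Omega}(\sigma\mathbf u\cdot\mathbf w)(\cdot,t)$. On $X_*\times X_*$ we introduce
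$$
\begin{aligned}
a(u,w):={}&\frac12\int_Q\theta\sigma\big(\mathbf e(u)\cdot\mathbf w-\mathbf e(w)\cdot\mathbf u\big)+\int_Q\theta\nu\,\mathbf b(u)\cdot\mathbf b(w)\\
&+\int_Q\sigma\Big(\frac{\mathbf u\cdot\mathbf w}{2T}+g(u)g(w)\Big)+\frac12\langle\mathbf u,\mathbf w\rangle_0+\frac12\langle\mathbf u,\mathbf w\rangle_T .
\end{aligned}\tag{3.3}
$$
The first term is skew-symmetric. The others are symmetric and nonnegative.

**Theorem 3.1.** *If $u$ is a potential of the state with source $\mathbf f$, then*
$$a(u,w)=\int_Q\theta\,\mathbf f\cdot\mathbf b(w)\qquad\forall w\in X_*.$$
*If $\theta p$ is a potential of the adjoint with datum $\mathbf y$, then*
$$a(w,p)=\int_Q\mathbf y\cdot\mathbf b(w)\qquad\forall w\in X_*.$$

*Proof.* Let $u\in X$ be any form with $g(u)=0$ in $Q_c$ and with solenoidal spatial part. We claim that
$$\int_Q\theta\sigma\big(L\mathbf u\cdot\mathbf w+\mathbf u\cdot\mathbf e(w)\big)+\int_Q\theta'\sigma\,\mathbf u\cdot\mathbf w=\langle\mathbf u,\mathbf w\rangle_T-\langle\mathbf u,\mathbf w\rangle_0\tag{3.4}$$
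for all $w\in X_*$. Split $w$ by (3.2).

For the part $z$, solenoidality and (3.1) allow us to replace $\mathbf e(z)$ by $L\mathbf z$. Since the motion is rigid, (3.4) is then the product rule for $\theta\,\widehat{\mathbf u}\cdot\widehat{\mathbf z}$.

For the part $d\chi$, every term vanishes. Indeed, $\mathbf e(d\chi)=0$. The fields $L\mathbf u$, $\mathbf u(0)$, and $\mathbf u(T)$ are solenoidal, because in body coordinates the solenoidal fields form a fixed closed subspace of $L^2$. Finally, for $t\in\{0,T\}$ we have $\nabla\chi(t)=\mathbf w(t)-\mathbf z(t)$, so $\chi(t)\in H^1(\Omega_c(t))$. This proves (3.4).

We insert (3.4) into (3.3), once for $u$ and once for $p$. Since $\theta'=-1/T$, we obtain
$$
\begin{aligned}
a(u,w)&=\int_Q\big(\sigma L\mathbf u\cdot\theta\mathbf w+\nu\,\mathbf b(u)\cdot\operatorname{curl}(\theta\mathbf w)\big)+\langle\mathbf u,\mathbf w\rangle_0,\\
a(w,p)&=\int_Q\big(-\sigma L(\theta\mathbf p)\cdot\mathbf w+\nu\,\mathbf b(\theta p)\cdot\mathbf b(w)\big)+\langle\mathbf p,\mathbf w\rangle_T .
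\end{aligned}
$$
As $\mathbf w\in W$, the assertions follow from (1.1) and (2.3). ∎

Suppose the optimal state and adjoint have potentials $u$ and $\theta p$. Then (2.4) gives $\mathbf f^*=-\eta^{-1}\theta\nu\,\mathbf b(p)$. Eliminating the control, we find for all $w\in X_*$
$$
\begin{aligned}
a(u,w)+\frac1\eta\int_Q\theta^2\nu\,\mathbf b(p)\cdot\mathbf b(w)&=0,\\
\int_Q\mathbf b(u)\cdot\mathbf b(w)-a(w,p)&=\int_Q\mathbf b_d\cdot\mathbf b(w).
\end{aligned}\tag{3.5}
$$

## 4. Finite element discretization

Let $\{\mathcal T_h\}$ be a shape-regular, quasi-uniform family of conforming simplicial meshes of $Q\subset\mathbb R^4$. Each mesh is partitioned into discrete subdomains $Q_{i,h}$. These define $\sigma_h$, $\nu_h$, $Q_{c,h}$, $\Omega_{c,h}(t)$, and the discrete interface $\Gamma_h^*$. The mismatch region is $\Delta_h:=\bigcup_i(Q_{i,h}\setminus Q_i)$.

For a fixed constant $C_0$, let $N_h$ be the set of points of $Q$ within distance $C_0h$ of $\Gamma^*$ or of $\Omega\times\{0,T\}$. We take $C_0\ge1$, with $h$ the largest element diameter. The meshes are *interface-fitted* in the following sense, modeled on [13].

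**(F)** There is a Lipschitz homeomorphism $\Psi=\Psi_h$ of $\overline Q$ that preserves $t$, maps each $Q_{i,h}$ onto $Q_i$, equals the identity on $Q\setminus N_h$, and satisfies
$$\|\Psi-\mathrm{id}\|_\infty+h\|D\Psi-I\|_\infty\le C_0h^2 .$$

This expresses second-order resolution of the interface; see Section 5. The map $\Psi$ is used only in the analysis.

From now on $h$ is sufficiently small. The constant $C$ may depend on the geometry, the motion, the coefficients, $\eta$, $s$, and the mesh constants. It does not depend on $h$ or on the data. By (F), the closures of the discrete bodies and of their end faces are manifolds with boundary. Their vertex stars are therefore connected through faces of codimension one.

### 4.1. Space-time interface-fitted method

Let $X_h\subset X_*$ be the space of Whitney one-forms [2]. It consists of the $w\in X$ that on each simplex have the form $c+\Lambda\,(x,t)^\top$, with $c\in\mathbb R^4$ and $\Lambda$ skew-symmetric. It has one degree of freedom per edge. For $w\in X_h$ the form $dw$ is piecewise constant, so
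$$|D\mathbf e(w)|\le C|\mathbf b(w)|\quad\text{on each simplex.}\tag{4.1}$$

Let $\mathcal F_h$ be the set of facets of simplices of $Q_{c,h}$ that do not lie in $\{t=0\}$ or $\{t=T\}$. On a facet interior to $Q_{c,h}$, let $[\mathbf e]$ be the jump of $\mathbf e$. On a facet in $\Gamma_h^*$, let $[\mathbf e]:=\mathbf e\cdot\mathbf n_x$, taken from the conductor, where $\mathbf n_x$ is the spatial part of the unit normal.

Write $a_h^0$ for the form (3.3) with $\sigma_h,\nu_h$ in place of $\sigma,\nu$, and define
$$
\begin{aligned}
j_h(u,w)&:=h\sum_{F\in\mathcal F_h}\int_F[\mathbf e(u)]\cdot[\mathbf e(w)],\\
a_h(u,w)&:=a_h^0(u,w)+j_h(u,w)+h^2\int_Qu\cdot w .
\end{aligned}
$$
The last term fixes the gauge in the insulator. The discrete state $u_h\in X_h$ solves
$$a_h(u_h,w)=\int_Q\theta\,\mathbf f\cdot\mathbf b(w)\qquad\forall w\in X_h .\tag{4.2}$$
The discrete counterpart of (3.5) asks for $\bar u_h,\bar p_h\in X_h$ such that, for all $w\in X_h$,
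$$
\begin{aligned}
a_h(\bar u_h,w)+\frac1\eta\int_Q\theta^2\nu_h\mathbf b(\bar p_h)\cdot\mathbf b(w)&=0,\\
\int_Q\mathbf b(\bar u_h)\cdot\mathbf b(w)-a_h(w,\bar p_h)&=\int_Q\mathbf b_d\cdot\mathbf b(w).
\end{aligned}\tag{4.3}
$$
The discrete control is $\mathbf f_h:=-\eta^{-1}\theta\nu_h\mathbf b(\bar p_h)$.

Set $|||w|||^2:=a_h(w,w)$. By (3.3),
$$\|\mathbf b(w)\|+\|w\|_{Q_{c,h}}+\sum_{t\in\{0,T\}}\|\mathbf w(t)\|_{\Omega_{c,h}(t)}+j_h(w,w)^{1/2}+h\|w\|\le C\,|||w|||.\tag{4.4}$$

**Theorem 4.1.** *Problems (4.2) and (4.3) are uniquely solvable. The operators $S_h\mathbf f:=\mathbf b(u_h)$ are bounded on $L^2(Q)^3$, uniformly in $h$.*

*Proof.* The claims about (4.2) and $S_h$ follow from (4.4). The adjoint operator is $S_h^*\mathbf y=\theta\,\mathbf b(p_h)$, where $p_h\in X_h$ solves
$$a_h(w,p_h)=\int_Q\mathbf y\cdot\mathbf b(w)\qquad\forall w\in X_h.\tag{4.5}$$
Thus (4.3) is equivalent to
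$$(\eta\nu_h^{-1}+S_h^*S_h)\mathbf f_h=S_h^*\mathbf b_d,\tag{4.6}$$
and the operator on the left is uniformly coercive. ∎

### 4.2. Error estimates

For $K\in\mathcal T_h$, let $\omega_K$ be the union of $K$ and its facet neighbors in the same discrete subdomain. Let $P_0$ denote elementwise averaging. For scalar or vector-valued $y\in L^2(Q)$, put
$$\mu_h(y):=\Big(\sum_K\inf_{c}\|y\circ\Psi-c\|^2_{\omega_K}\Big)^{1/2}+\|y-y\circ\Psi\|+\|y\|_{\Delta_h}+h^{1/2}\|y\|_{N_h}+h\|y\|,$$
where $c$ runs over constants. Note that $\mu_h(\varphi y)\le C\mu_h(y)$ for a fixed Lipschitz function $\varphi$. For $u\in X_*$, put
$$\varepsilon_h(u):=\mu_h(u)+\mu_h(du)+h\|u\|_0+\sum_{t\in\{0,T\}}\|(I-P_0)(\mathbf u\circ\Psi)(t)\|_{\Omega_{c,h}(t)} ,$$
where in the last sum $P_0$ acts on the tetrahedra of the end faces.

**Lemma 4.2.** *For $0\le s\le1$ we have $\mu_h(y)\le Ch^s\|y\|_{H^s_{\rm pw}}$ and $\varepsilon_h(u)\le Ch^s\|u\|_s$. Moreover, $\mu_h(y)\to0$ for every $y\in L^2(Q)$, and $\varepsilon_h(u)\to0$ for every $u\in X_*$.*

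*Proof.* The case $s=0$ is clear. Let $s=1$. The oscillation terms are bounded by the Poincaré inequality. On a Lipschitz domain, the $L^2$ norm of $y$ on a boundary strip of width $\delta$ is at most $C\delta^{1/2}\|y\|_{H^1}$. We apply this with $\delta=Ch$ for $N_h$, and with $\delta=Ch^2$ for $\Delta_h$ and $\Psi(\Delta_h)$.

On $Q_i\cap Q_{i,h}$ we have $y-y\circ\Psi=y_i-y_i\circ\Psi$, where $y_i$ is an $H^1$ extension of $y|_{Q_i}$. Its norm is at most $Ch^2\|Dy_i\|$, since the maps $\mathrm{id}+\tau(\Psi-\mathrm{id})$, $0\le\tau\le1$, are uniformly bi-Lipschitz. Interpolation gives the remaining $s$, and density gives the limits. ∎

The penalty improves the usual inverse inequality by half an order.

**Lemma 4.3.** *Every $w\in X_h$ satisfies $\|dw\|_{Q_{c,h}}\le Ch^{-1/2}|||w|||$.*

*Proof.* It suffices to bound $\mathbf e:=\mathbf e(w)$ on one discrete conductor $Q_{i,h}$. Let $\bar{\mathbf e}$ be the continuous piecewise linear field obtained there by averaging $P_0\mathbf e$ at the vertices. By (4.1), (4.4), and the connectedness of the stars,
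$$\|\mathbf e-\bar{\mathbf e}\|_{Q_{i,h}}+h\|D\bar{\mathbf e}\|_{Q_{i,h}}\le C\,|||w|||.$$

Put $\ell:=h^{1/2}$, and let $U_\ell$ be the set of points of $Q_i$ at distance more than $\ell$ from $\partial Q_i$. On $U_\ell$ the map $\Psi$ is the identity. Integration along a transversal direction in each boundary chart gives
$$\|y\|_{Q_i}\le C\big(\|y\|_{U_{2\ell}}+\ell\|Dy\|_{Q_i}\big)\qquad\forall y\in H^1(Q_i).$$
Take $y=\bar{\mathbf e}\circ\Psi^{-1}$, and let $m_\ell$ be a mollifier of radius $\ell$. Then
$$\|\mathbf e\|_{Q_{i,h}}\le C\big(\|m_\ell*\mathbf e\|_{U_{2\ell}}+\|\mathbf e-\bar{\mathbf e}\|_{Q_{i,h}}+\ell\|D\bar{\mathbf e}\|_{Q_{i,h}}\big).$$
Moving the derivatives in $\partial_t\mathbf w-\nabla w_4$ onto $m_\ell$ bounds the first term by $C(\ell^{-1}\|w\|_{Q_{i,h}}+\|\mathbf b(w)\|)$. The total is at most $C(\ell^{-1}+\ell h^{-1})|||w|||$. ∎

For $u\in X_*$, let $\tilde u:=\Psi^*u=D\Psi^\top u\circ\Psi$ be the pullback. Pullbacks commute with $d$ and with the traces at $t=0,T$. By (F),
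$$|\tilde u-u\circ\Psi|\le Ch|u\circ\Psi|,\qquad|d\tilde u-(du)\circ\Psi|\le Ch|(du)\circ\Psi|,\tag{4.7}$$
and both differences vanish outside $N_h$. Because $\Psi$ preserves time, the spatial components transform among themselves. Hence (4.7) also holds with $\mathbf u$ in place of $u$ and $\mathbf b(u)$ in place of $du$. This matters in the insulator, where (4.4) gives no uniform bound for the other components.

**Lemma 4.4.** *Let $u\in X_*$, $\mathbf y\in L^2(Q)^3$, $w\in X_h$, and $\check w:=(\Psi^{-1})^*w$. Then*
$$
\begin{aligned}
|a_h^0(\tilde u,w)-a(u,\check w)|+|a_h^0(w,\tilde u)-a(\check w,u)|&\le C\varepsilon_h(u)\,|||w|||,\\
\Big|\int_Q\mathbf y\cdot\big(\mathbf b(\check w)-\mathbf b(w)\big)\Big|&\le C\mu_h(\mathbf y)\,|||w|||.
\end{aligned}
$$

*Proof.* Change variables by $\Psi$. We have $\sigma\circ\Psi=\sigma_h$, $\nu\circ\Psi=\nu_h$, and $\theta\circ\Psi=\theta$. The Jacobians differ from one, and $\mathbf v\circ\Psi$ differs from $\mathbf v$, by $O(h)$ and only on $N_h$.

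By (4.7) and (4.4), each term of (3.3) that does not contain $\mathbf e(w)$ changes by at most $Ch\|u\|_0|||w|||$. By Lemma 4.3, the remaining term changes by at most
$$Ch\|u\|_{N_h}\|dw\|_{Q_{c,h}}\le Ch^{1/2}\|u\|_{N_h}|||w|||.$$
The same substitution bounds the last integral of the lemma by $C(\|\mathbf y-\mathbf y\circ\Psi\|+h\|\mathbf y\|)\|\mathbf b(w)\|$. ∎

The next lemma is the central step.

**Lemma 4.5.** *Let $u\in X_*$, and suppose that $\mathbf e(u)$ is solenoidal for almost every $t$. There is $u_I\in X_h$ such that $\xi:=\tilde u-u_I$ satisfies*
$$\|\xi\|_X+j_h(u_I,u_I)^{1/2}\le C\varepsilon_h(u)\tag{4.8}$$
*and*
$$|a_h^0(\xi,w)|+|a_h^0(w,\xi)|\le C\varepsilon_h(u)\,|||w|||\qquad\forall w\in X_h .\tag{4.9}$$

*Proof.* Write $\varepsilon:=\varepsilon_h(u)$.

*Step 1: approximation in $X$.* Let $y$ be a $k$-form with $y,dy\in L^2(Q)$, where $k\in\{1,2\}$. On an interior facet $F$, the jump $J_F$ of the trace of $P_0y$ is a constant $k$-form. Let $\varphi$ be the facet bubble of $F$ times the constant extension of the Hodge dual of $J_F$ in $F$. It is supported in the union $\omega_F$ of the two adjacent simplices. Stokes' theorem gives
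$$\|J_F\|_F^2\le C\Big|\int P_0y\wedge d\varphi\Big|\le C\Big|\int(P_0y-y)\wedge d\varphi\Big|+C\Big|\int dy\wedge\varphi\Big| .$$
Since $\|\varphi\|+h\|d\varphi\|\le Ch^{1/2}\|J_F\|_F$, we get
$$h^{1/2}\|J_F\|_F\le C\big(\|y-P_0y\|_{\omega_F}+h\|dy\|_{\omega_F}\big).$$
Define a Whitney $k$-form $y_h$ by taking each degree of freedom from $P_0y$ on one adjacent simplex. Two such choices differ by a bounded sum of degrees of freedom of the $J_F$. Scaling therefore yields
$$\|y-y_h\|\le C\big(\|y-P_0y\|+h\|dy\|\big).\tag{4.10}$$

There are projections $\Pi$ onto the Whitney forms that commute with $d$ and are uniformly bounded in $L^2$ [2, Section 5]. They are thus quasi-optimal in $L^2$. Applying (4.10) to $\tilde u$ and to the closed form $d\tilde u$, and using (4.7), we obtain $\|\tilde u-\Pi\tilde u\|_X\le C\varepsilon$.

*Step 2: splitting of the error.* By (3.2), $\tilde u-\Pi\tilde u=d\chi+z$ with $\|\chi\|_{H^1}+\|z\|_{H^1}\le C\varepsilon$. Let $\chi_h$ and $z_h$ be the continuous piecewise linear Scott–Zhang interpolants [18]. For vertices on an end face of a discrete conductor, we choose the averaging facet inside that end face.

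On each simplex $K$, let $q_h$ be the quadratic polynomial that vanishes at the vertices and has Hessian $\operatorname{sym}Dz_h$. Its second derivative along an edge is determined by the values of $z_h$ at the endpoints. Hence $q_h$ is continuous. Consequently $z_h-dq_h$ belongs to $X$. Its elementwise derivative is skew-symmetric, so it belongs to $X_h$. Moreover, $\|q_h\|+h\|Dq_h\|\le Ch^2\|Dz\|$.

Set $u_I:=\Pi\tilde u+d\chi_h+z_h-dq_h$. Then
$$\xi=d\beta+\rho,\qquad\beta:=\chi-\chi_h+q_h,\qquad\rho:=z-z_h,$$
and
$$h^{-1}\|\beta\|+\|D\beta\|+h^{-1}\|\rho\|+\|D\rho\|\le C\varepsilon .\tag{4.11}$$
In particular, $\|\xi\|_X\le C\varepsilon$.

*Step 3: the end faces.* Let $\Sigma:=\Omega_{c,h}(t)\times\{t\}$ with $t\in\{0,T\}$. We show that
$$\|\boldsymbol\xi\|_\Sigma\le C\varepsilon.\tag{4.12}$$
Trace inequalities give this bound for $\boldsymbol\rho$, $\mathbf z$, and $\nabla q_h$. It remains to treat $\nabla(\chi-\chi_h)$.

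On $\Sigma$, the field $\nabla\chi$ is the spatial part of $\tilde u-\Pi\tilde u-z$, so $\chi|_\Sigma\in H^1(\Sigma)$. On a tetrahedron $E\subset\Sigma$, let $l_E$ be the affine function with the same mean and mean gradient as $\chi$. Put $\delta_E:=\|\nabla(\chi-l_E)\|_E$.

By the Poincaré and trace inequalities, $|l_E-l_{E'}|\le Ch^{-1/2}(\delta_E+\delta_{E'})$ on a triangle shared by $E$ and $E'$. Likewise, a nodal value of $\chi_h$ computed on $E$ differs from the value of $l_E$ by at most $Ch^{-1/2}\delta_E$. Chaining through the vertex stars gives
$$\|\nabla(\chi-\chi_h)\|_\Sigma\le C\|(I-P_0)\nabla\chi\|_\Sigma .$$
On the right, $\tilde u$ and $z$ contribute at most $C\varepsilon$. The Whitney form $\Pi\tilde u$ contributes at most
$$Ch\|\mathbf b(\Pi\tilde u)\|_\Sigma\le Ch^{1/2}\|\mathbf b(\Pi\tilde u)\|_{N_h}\le Ch^{1/2}\big(\|du\|_{N_h}+\varepsilon\big)\le C\varepsilon .$$
This proves (4.12).

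*Step 4: the penalty.* Put $\mathbf e_*:=\mathbf e(u)\circ\Psi$ and $\mathbf e_0:=P_0\mathbf e(u_I)$. By (4.1), replacing $\mathbf e(u_I)$ with $\mathbf e_0$ changes $j_h(u_I,u_I)^{1/2}$ by at most $Ch\|\mathbf b(u_I)\|\le C\varepsilon$. By (4.7) and Step 2, we also have $\|\mathbf e_0-\mathbf e_*\|\le C\varepsilon$.

If $F\subset\partial K$ is interior to $Q_{c,h}$, then for every constant $c$,
$$h^{1/2}\|[\mathbf e_0]\|_F\le C\big(\|\mathbf e_0-\mathbf e_*\|_{\omega_K}+\|\mathbf e_*-c\|_{\omega_K}\big).$$

If $F\subset\partial K\cap\Gamma_h^*$ with $K$ in a conductor, let $q$ be the facet bubble on $K$ times the constant $\mathbf e_0\cdot\mathbf n_x$. Extended by zero, it lies in $H^1(Q_{c,h})$. Solenoidality gives $\int_{Q_c}\mathbf e(u)\cdot\nabla(q\circ\Psi^{-1})=0$, and hence
$$\Big|\int_K\mathbf e_*\cdot\nabla q\Big|\le Ch\|\mathbf e_*\|_K\|\nabla q\|_K .$$
Since $\int_F(\mathbf e_0\cdot\mathbf n_x)\,q=\int_K\mathbf e_0\cdot\nabla q$, scaling yields
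$$h^{1/2}\|\mathbf e_0\cdot\mathbf n_x\|_F\le C\big(\|\mathbf e_0-\mathbf e_*\|_K+h\|\mathbf e_*\|_K\big).$$
Squaring and summing over the facets completes the proof of (4.8).

*Step 5: continuity.* By (4.8), (4.12), and (4.4), the Cauchy–Schwarz inequality bounds every term in (4.9) except
$$\int_Q\theta\sigma_h\,\mathbf e(w)\cdot\boldsymbol\xi=\int_Q\theta\sigma_h\,\mathbf e(w)\cdot\boldsymbol\rho+\int_Q\theta\sigma_h\,\mathbf e(w)\cdot\nabla\beta .$$
The first integral on the right is at most $Ch^{1/2}\varepsilon|||w|||$, by Lemma 4.3 and (4.11).

In the second we integrate by parts in space on each simplex. The weight $\theta$ does not depend on $x$, and $\mathbf n_x=0$ on the end faces. Every remaining facet term is controlled by $[\mathbf e(w)]$, and the volume terms are controlled by (4.1). The integral is therefore at most
$$C\,j_h(w,w)^{1/2}\Big(\sum_{F\in\mathcal F_h}h^{-1}\|\beta\|_F^2\Big)^{1/2}+C\|\mathbf b(w)\|\,\|\beta\|\le C\big(h^{-1}\|\beta\|+\|D\beta\|\big)|||w|||.$$
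Now (4.11) gives (4.9). ∎

We can now prove the main result.

**Theorem 4.6.** *Assume (F).*

*(a) For every $\mathbf f\in L^2(Q)^3$, we have $S_h\mathbf f\to S\mathbf f$ and $S_h^*\mathbf f\to S^*\mathbf f$ in $L^2(Q)^3$ as $h\to0$.*

*(b) Let $0<s\le1$ and $\mathbf f\in H^s_{\rm pw}$. If the state has a potential $u$ with $\|u\|_s<\infty$, then*
$$\|\mathbf b(u)-\mathbf b(u_h)\|+h^{1/2}\|\sigma\mathbf e(u)-\sigma_h\mathbf e(u_h)\|\le Ch^s\big(\|u\|_s+\|\mathbf f\|_{H^s_{\rm pw}}\big).$$

*(c) Let $0<s\le1$ and $\mathbf y\in H^s_{\rm pw}$. If the adjoint with datum $\mathbf y$ has a potential $q$ with $\|q\|_s<\infty$, then*
$$\|(S^*-S_h^*)\mathbf y\|\le Ch^s\big(\|q\|_s+\|\mathbf y\|_{H^s_{\rm pw}}\big).$$

*Proof.* Let $u$ be any potential of the state. Then $\mathbf e(u)=L\mathbf u$ is solenoidal, so Lemma 4.5 applies. Put $w:=u_I-u_h$. Theorem 3.1, with the test form $\check w\in X_*$, gives
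$$
\begin{aligned}
|||w|||^2={}&a_h(u_I,w)-\int_Q\theta\mathbf f\cdot\mathbf b(w)\\
={}&-a_h^0(\xi,w)+j_h(u_I,w)+h^2\int_Qu_I\cdot w\\
&+\big(a_h^0(\tilde u,w)-a(u,\check w)\big)+\int_Q\theta\mathbf f\cdot\big(\mathbf b(\check w)-\mathbf b(w)\big).
\end{aligned}
$$
We have $h\|u_I\|\le C\varepsilon_h(u)$. Lemmas 4.4 and 4.5 therefore imply $|||w|||\le C(\varepsilon_h(u)+\mu_h(\mathbf f))$.

By (4.7) and the definition of $\mu_h$,
$$\|\mathbf b(u)-\mathbf b(\tilde u)\|+\|\sigma\mathbf e(u)-\sigma_h\mathbf e(\tilde u)\|\le C\mu_h(du).$$
Since $\tilde u-u_h=\xi+w$, we conclude from (4.8) and Lemma 4.3 that
$$\|\mathbf b(u)-\mathbf b(u_h)\|+h^{1/2}\|\sigma\mathbf e(u)-\sigma_h\mathbf e(u_h)\|\le C\big(\varepsilon_h(u)+\mu_h(\mathbf f)\big).\tag{4.13}$$

For a potential $q$ of the adjoint, put $p:=q/\theta$. Then $\mathbf e(p)=L\mathbf p$ is solenoidal, and $\|p\|_s\le C\|q\|_s$. Lemmas 4.4 and 4.5 cover both orders of the arguments. The same computation, with (4.5) and the second part of Theorem 3.1, gives
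$$\|(S^*-S_h^*)\mathbf y\|=\|\theta\,\mathbf b(p-p_h)\|\le C\big(\varepsilon_h(p)+\mu_h(\mathbf y)\big).\tag{4.14}$$

Lemma 4.2 now proves (b) and (c). For data in $C_c^\infty(Q)^3$, potentials exist by Lemma 2.1, and the right-hand sides of (4.13) and (4.14) tend to zero. Part (a) follows by density and the uniform boundedness of $S_h$. ∎

**Theorem 4.7.** *Assume (F). For every $\mathbf b_d\in L^2(Q)^3$, the solution of (4.3) satisfies $\mathbf f_h\to\mathbf f^*$ and $\mathbf b(\bar u_h)\to S\mathbf f^*$ in $L^2(Q)^3$. Suppose in addition that, for some $0<s\le1$, we have $\mathbf b_d\in H^s_{\rm pw}$ and the optimal state and adjoint have potentials $u$ and $q$ with finite norms $\|\cdot\|_s$. Then*
$$\|\mathbf f^*-\mathbf f_h\|+\|\mathbf b(u)-\mathbf b(\bar u_h)\|\le Ch^s\big(\|u\|_s+\|q\|_s+\|\mathbf b_d\|_{H^s_{\rm pw}}\big).$$

*Proof.* We argue as for the variational discretization of [10]. Put $\mathbf y:=S\mathbf f^*-\mathbf b_d$. Equations (2.4) and (4.6) give
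$$(\eta\nu_h^{-1}+S_h^*S_h)(\mathbf f^*-\mathbf f_h)=\eta(\nu_h^{-1}-\nu^{-1})\mathbf f^*+S_h^*(S_h-S)\mathbf f^*+(S_h^*-S^*)\mathbf y .$$
The operator on the left is uniformly coercive, and $\mathbf b(\bar u_h)=S_h\mathbf f_h$. Hence
$$\|\mathbf f^*-\mathbf f_h\|+\|S\mathbf f^*-\mathbf b(\bar u_h)\|\le C\big(\|\mathbf f^*\|_{\Delta_h}+\|(S-S_h)\mathbf f^*\|+\|(S^*-S_h^*)\mathbf y\|\big).$$
Both claims follow from Lemma 4.2 and Theorem 4.6. For the rate we use $\mathbf f^*=-\eta^{-1}\nu\,\mathbf b(q)$ and $\mathbf y=\mathbf b(u)-\mathbf b_d$. ∎

## 5. Examples

We first show that, for the state equation, the regularity required in Theorem 4.6(b) follows from assumptions on the data.

**Theorem 5.1.** *Assume (F), and let $\mathbf f\in H^2(Q)^3$ vanish near $t=0$ and near $\partial\Omega\times[0,T]$. Then*
$$\|\operatorname{curl}\mathbf u-\mathbf b(u_h)\|+h^{1/2}\|\sigma L\mathbf u-\sigma_h\mathbf e(u_h)\|\le Ch^s\|\mathbf f\|_{H^2(Q)}$$
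*in each of the following cases:*

1. *The bodies are of class $C^2$, and $s=1$.*
2. *The bodies are Lipschitz polyhedra, $\nu$ is constant, and $s\in(\frac12,1]$ is an exponent depending only on the conductors. If these are convex, then $s=1$.*

*Proof.* On a conductor $U$, the space $H(\operatorname{curl};U)\cap H_0(\operatorname{div};U)$ embeds in $H^s(U)^3$. Here $s=1$ if $U$ is $C^{1,1}$ or convex, and some $s>\frac12$ works if $U$ is a Lipschitz polyhedron [1]. Thus $\chi\in H^{1+s}$ in (2.2), and $G:Z\to H^s(\Omega)^3$ is bounded.

Lemma 2.1 with $k=2$ gives $\widehat{\mathbf u}=Gb\in H^2(0,T;H^s(\Omega)^3)$. For $u=(\mathbf u,-\mathbf v\cdot\mathbf u)$, it follows that $u$ and $\mathbf e(u)=L\mathbf u$ belong to $H^s(Q)$, and that $\mathbf u(0),\mathbf u(T)\in H^s(\Omega)^3$.

It remains to treat $\mathbf b(u)$. For almost every $t$, the field $\mathbf H:=\nu\,\mathbf b(u)$ satisfies
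$$\mathbf H\in H_0(\operatorname{curl};\Omega),\qquad\operatorname{curl}\mathbf H=\operatorname{curl}\mathbf f-\sigma L\mathbf u,\qquad\operatorname{div}(\nu^{-1}\mathbf H)=0 .$$
Write $\mathbf H=\mathbf H_0+\nabla\psi$ with $\psi\in H^1_0(\Omega)$ and $\operatorname{div}\mathbf H_0=0$. Convexity of $\Omega$ gives $\mathbf H_0\in H^1(\Omega)^3$ [1].

If $\nu$ is constant, then $\psi=0$. In case 1, $\psi$ is piecewise harmonic with flux jumps in $H^{1/2}$. It is then piecewise $H^2$, by transmission regularity near the interfaces [14, Chapter 4] and by convexity near $\partial\Omega$. The constants are uniform in $t$, because the bodies are rigid and stay apart.

Hence the spatial derivatives of $\mathbf b(u)$ lie in $L^2(Q_i)$. So does $(\partial_t+\mathbf v\cdot\nabla)\mathbf b(u)$, since $b\in H^1(0,T;Z)$. Altogether $\|u\|_s\le C\|\mathbf f\|_{H^2(Q)}$, and Theorem 4.6(b) applies. ∎

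### 5.1. Example 1: smooth bodies

Let the bodies be $C^2$, and consider the four-dimensional analogue of the meshes in [15, 16]. The facets of $\Gamma_h^*$ have their vertices on $\Gamma^*$, and $\Gamma_h^*$ is a graph over $\Gamma^*$ in the direction of the spatial unit normal $\mathbf n$.

The spatial signed distance is $C^2$ near $\Gamma^*$ and vanishes at the vertices of these facets. By shape regularity, the height $\delta$ of the graph is $O(h^2)$ and has Lipschitz constant $O(h)$. Extend $\delta\mathbf n$ constantly along spatial normals. Let $\zeta$ be a cutoff with $|D\zeta|\le C/h$ that equals one within distance $h$ of $\Gamma^*$ and vanishes beyond distance $2h$. Then $\Psi(x,t):=(x-\zeta\delta\mathbf n,t)$ satisfies (F).

For sources as in Theorem 5.1, the induction converges with order $h$ and the eddy currents with order $h^{1/2}$, for any values $\nu_i>0$.

### 5.2. Example 2: conductors with edges and corners

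Let the bodies be Lipschitz polyhedra, possibly with reentrant edges, in arbitrary smooth rigid motion. Take a quasi-uniform mesh fitted to the cylinders $\Omega_i(0)\times(0,T)$. Let $\Phi_h$ be the piecewise linear interpolant of $\Phi(x,t):=(\Phi_t(x),t)$ on this mesh. It preserves time and is bi-Lipschitz for small $h$. With $\zeta$ as above, the image mesh satisfies (F) with
$$\Psi:=\mathrm{id}+\zeta\,(\Phi\circ\Phi_h^{-1}-\mathrm{id}).$$

Condition (F) involves only the discrete subdomains. Any other quasi-uniform mesh of comparable size resolving them is therefore admissible too, and it need not follow the motion. Theorem 4.6(a) and the convergence statement of Theorem 4.7 hold on these meshes for all coefficients and all $L^2$ data. For constant $\nu$, Theorem 5.1 gives the order $h^s$ with $s>\frac12$, although the electric field may be singular at the edges.

## References

1. C. Amrouche, C. Bernardi, M. Dauge, and V. Girault, *Vector potentials in three-dimensional non-smooth domains*, Math. Methods Appl. Sci. 21 (1998).
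2. D. N. Arnold, R. S. Falk, and R. Winther, *Finite element exterior calculus, homological techniques, and applications*, Acta Numer. 15 (2006).
3. E. Burman and P. Hansbo, *Edge stabilization for Galerkin approximations of convection–diffusion–reaction problems*, Comput. Methods Appl. Mech. Engrg. 193 (2004).
4. M. Costabel and A. McIntosh, *On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains*, Math. Z. 265 (2010).
5. A. Demlow and A. N. Hirani, *A posteriori error estimates for finite element exterior calculus: the de Rham complex*, Found. Comput. Math. 14 (2014).
6. Z. Dong, A. Ern, and J.-L. Guermond, *Local decay rates of best-approximation errors using vector-valued finite elements for fields with low regularity and integrable curl or divergence*, C. R. Math. 361 (2023).
7. P. Gangl, M. Gobrial, and O. Steinbach, *A space-time finite element method for the eddy current approximation of rotating electric machines*, Comput. Methods Appl. Math. 25 (2025).
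8. J. Gopalakrishnan, M. Neumüller, and P. S. Vassilevski, *The auxiliary space preconditioner for the de Rham complex*, SIAM J. Numer. Anal. 56 (2018).
9. H. Heumann and R. Hiptmair, *Stabilized Galerkin methods for magnetic advection*, ESAIM Math. Model. Numer. Anal. 47 (2013).
10. M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl. 30 (2005).
11. U. Langer, O. Steinbach, F. Tröltzsch, and H. Yang, *Space-time finite element discretization of parabolic optimal control problems with energy regularization*, SIAM J. Numer. Anal. 59 (2021).
12. V. C. Le, M. Slodička, and K. Van Bockstal, *A time discrete scheme for an electromagnetic contact problem with moving conductor*, Appl. Math. Comput. 404 (2021).
13. M. Lenoir, *Optimal isoparametric finite elements and error estimates for domains involving curved boundaries*, SIAM J. Numer. Anal. 23 (1986).
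14. W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.
15. Q. H. Nguyen, P. C. Hoang, V. C. Le, and T. T. M. Ta, *A space-time interface-fitted method for moving-subdomain distributed control problems with energy regularization*, arXiv:2506.10924.
16. Q. H. Nguyen, V. C. Le, P. C. Hoang, and T. T. M. Ta, *A fitted space-time finite element method for an advection-diffusion problem with moving interfaces*, arXiv:2407.08439.
17. J. Schöberl, *A posteriori error estimates for Maxwell equations*, Math. Comp. 77 (2008).
18. L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. 54 (1990).
19. O. Steinbach, *Space-time finite element methods for parabolic problems*, Comput. Methods Appl. Math. 15 (2015).
20. A. Stern, Y. Tong, M. Desbrun, and J. E. Marsden, *Geometric computational electrodynamics with variational integrators and discrete differential forms*, in Geometry, Mechanics, and Dynamics, Springer, 2015.
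21. A. Veeser, *Approximating gradients with continuous piecewise polynomial functions*, Found. Comput. Math. 16 (2016).
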